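# SHARP WORST-CASE BOUNDS FOR THE BICOLORING OF SPARSE JACOBIAN MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bicoloring recovers a sparse Jacobian matrix from one forward sweep of automatic differentiation for each group of columns and one reverse sweep for each group of rows. We determine, up to constant factors, how many groups are needed in the worst case. With at most $\Delta$ nonzeros in every row and column, the answer is $\Theta(\Delta^{3/2}/(\log\Delta)^{1/2})$ for direct determination and $\Theta(\Delta^{4/3}/(\log\Delta)^{1/3})$ for substitution. For arbitrary matrices with $N$ nonzeros, the answers are $\Theta(N^{3/5}/(\log N)^{1/5})$ and $\Theta(N^{4/7}/(\log N)^{1/7})$. The upper bounds in terms of $\Delta$ hold for the star and acyclic chromatic numbers of every graph of maximum degree $\Delta$ in which each edge lies in at most $\Delta^{4/5}$ triangles. For this class, which contains all triangle-free graphs, they close the logarithmic gaps left by Fertin, Raspaud, and Reed and by Alon, McDiarmid, and Reed. We do not close these gaps for unrestricted graphs.

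**Key words.** sparse Jacobian matrices, automatic differentiation, bicoloring, star coloring, acyclic coloring, local lemma, martingales

**AMS subject classifications.** 65D25, 65F50, 05C15, 05D40

## 1. Introduction

Let $J$ be the sparse Jacobian matrix of a map $F:\mathbb R^n\to\mathbb R^m$. Automatic differentiation (AD) supplies a product $Jv$ or $w^TJ$ for a fixed multiple of the work needed to evaluate $F$. Coleman and Verma [7] use both kinds of product. They form disjoint groups of columns and disjoint groups of rows, and spend one product on each group. The nonzeros of $J$ are then either read off directly or resolved by substitution. Hossain and Steihaug [13] proposed the direct version independently.

It is shown in [7] that substitution never needs more groups than direct determination, which never needs more than a one-sided partition. The experiments there indicate substantial savings. A basic question remains: *how few products does sparsity alone guarantee for each method?* Table 1.1 gives the answer. Its first line is elementary, with projective planes and arrowhead matrices as the extreme cases. The other two lines are proved here.

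TABLE 1.1. *Worst-case number of groups, up to constant factors.*

| Method | At most $\Delta$ nonzeros per row and column | At most $N$ nonzeros |
|---|---|---|
| One-sided partition | $\Delta^2$ | $N$ |
| Bicoloring, direct | $\Delta^{3/2}/(\log\Delta)^{1/2}$ | $N^{3/5}/(\log N)^{1/5}$ |
| Bicoloring, substitution | $\Delta^{4/3}/(\log\Delta)^{1/3}$ | $N^{4/7}/(\log N)^{1/7}$ |

Within a factor of two, the bicoloring problems are star coloring and acyclic coloring of a bipartite graph; see also [16]. In 1991 Alon, McDiarmid, and Reed [2] proved that a graph of maximum degree $\Delta$ has an acyclic coloring with $O(\Delta^{4/3})$ colors, and that some graphs need $\Omega(\Delta^{4/3}/(\log\Delta)^{1/3})$. For star coloring, Fertin, Raspaud, and Reed [10] obtained $O(\Delta^{3/2})$ and $\Omega(\Delta^{3/2}/(\log\Delta)^{1/2})$. Later work reduced the constants, e.g., [9, 12]. To our knowledge neither gap had been closed, even for bipartite graphs. We show that the lower bounds give the true order whenever no edge lies in more than $\Delta^{4/5}$ triangles. This condition holds for the graph of every Jacobian matrix.

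Logarithmic savings in coloring are known for triangle-free graphs [14], for graphs with sparse neighborhoods [1], and for hypergraphs with small codegrees [8, 11]. The codegree conditions of the hypergraph theorems fail here, and they fail on the extremal examples. In those examples, giving just two vertices the same color already creates about $\log\Delta$ expected violations.

We borrow three ideas: the separate treatment of pairs with many common neighbors [2], a preliminary random partition [1], and Johansson's martingale weights on colors [14]. The additional ingredient is a family of random indicators that certify which pairs of vertices may safely share a color. They are produced by a long adaptive process, yet those belonging to one block of vertices are exactly independent.

Our subject is partitions. If arbitrary real vectors are allowed in the products, Musco and Ramesh [17] show that the degeneracy of the pattern determines the number of products within a factor of two.

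Section 2 states the results and proves the lower bounds. Section 3 reduces both upper bounds to one theorem about conflicts between pairs. Section 4 collects probabilistic tools, and section 5 proves that theorem. Section 6 discusses what remains open.

## 2. Bicoloring and graph theory

A proper vertex coloring of a graph $G$ is a *star coloring* if no path on four vertices uses only two colors. It is *acyclic* if no cycle uses only two colors. Let $\chi_s(G)$ and $\chi_a(G)$ be the least numbers of colors in such colorings.

Let $\mathcal G_b(J)$ be the bipartite graph with a vertex for each row and column of $J$ and an edge for each nonzero. The next definition is from [7].

**DEFINITION 1.** Consider proper colorings of $\mathcal G_b(J)$ by $\{0,1,\dots,k\}$ in which no positive color appears on both sides, and the neighbors of any vertex colored $0$ have distinct colors. We write $\chi_p(J)$ for the least $k$ such that one of these is a star coloring, and $\chi_c(J)$ for the least $k$ such that one is acyclic.

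By [7, Theorems 3.1 and 3.2], $\chi_p(J)$ is the least number of groups for direct determination, and $\chi_c(J)$ is the least number for substitution. Any star or acyclic coloring can be made to satisfy Definition 1 by using separate positive palettes on the two sides. Hence, with $G=\mathcal G_b(J)$,

$$\chi_s(G)-1\le\chi_p(J)\le2\chi_s(G),\qquad \chi_a(G)-1\le\chi_c(J)\le2\chi_a(G).\tag{2.1}$$

**THEOREM 2.1.** *There is an absolute constant $C$ with the following property. Let $\Delta\ge2$, and let $G$ be a graph of maximum degree at most $\Delta$ in which every edge lies in at most $\Delta^{4/5}$ triangles. Then*

$$\chi_s(G)\le C\frac{\Delta^{3/2}}{(\ln\Delta)^{1/2}},\qquad \chi_a(G)\le C\frac{\Delta^{4/3}}{(\ln\Delta)^{1/3}}.$$

The proof occupies sections 3–5. We first derive the consequence for Jacobian matrices. The lower-bound argument is that of [2, 10], applied to a bipartite random graph.

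**THEOREM 2.2.** *Put $j=3$ for $\chi_p$ and $j=4$ for $\chi_c$. The maximum of this parameter over matrices with at most $\Delta$ nonzeros in each row and column is*

$$\Theta\big((\Delta^j/\ln\Delta)^{1/(j-1)}\big).$$

*Its maximum over all matrices with at most $N$ nonzeros is*

$$\Theta\big((N^j/\ln N)^{1/(2j-1)}\big).$$

*Proof.* The first upper bound follows from Theorem 2.1 and (2.1).

For the second, give a private color to each vertex of degree greater than $\Delta$. There are at most $2N/\Delta$ such vertices, and none can lie on a two-colored cycle or a two-colored path on four vertices. Color the remaining graph by Theorem 2.1, and take $\Delta=\lceil(N^{j-1}\ln N)^{1/(2j-1)}\rceil$.

For the lower bounds, let $n$ be a large multiple of four. Make each entry of an $n$-by-$n$ matrix nonzero independently with probability $\theta=(32\ln n/n)^{1/j}$. With probability tending to one, every row and column has at most $2\theta n$ nonzeros.

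A coloring with at most $n/2$ colors has $n/4$ disjoint monochromatic pairs on each side. There are at most $n^n$ ways to choose these two systems of pairs. A given row pair and column pair span at least $j$ edges with probability at least $\theta^j$. For fixed systems, these $n^2/16$ events are independent. The probability that some choice avoids all of them is therefore at most

$$n^n\exp(-\theta^jn^2/16)=n^{-n}.$$

Three such edges form a two-colored path, and four form a two-colored cycle. Thus some matrix needs more than $n/2$ colors, and hence at least $n/2$ groups.

Take $n$ to be a sufficiently small constant multiple of the first or second expression in the theorem. Then $2\theta n\le\Delta$ or $2\theta n^2\le N$, respectively. $\square$

The same examples show that Theorem 2.1 is sharp up to the value of $C$.

## 3. Conflict systems

In both coloring problems, the main requirement is that certain pairs of vertices not be monochromatic simultaneously. We now isolate this structure.

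**DEFINITION 2.** A *conflict system* on a finite vertex set consists of

- *banned pairs* of vertices;
- *conflicts* $\{e,f\}$, where the *halves* $e,f$ are disjoint pairs of vertices;
- *long conflicts*, whose halves are two disjoint triples of vertices.

A *triangle* is a set of three pairs, any two of which form a conflict. A coloring is *admissible* if no banned pair is monochromatic, and no conflict or long conflict has both halves monochromatic.

When a vertex $v$ lies in a conflict, we call the half not containing $v$ the *opposite half*. Fix $\beta=1/25$ and $\varepsilon=10^{-8}$.

**THEOREM 3.1.** *Let $q$ be sufficiently large and put $\lambda=\varepsilon\ln q$. Suppose that a conflict system satisfies the following conditions.*

*(C1) Each vertex lies in at most $q$ banned pairs and at most $\lambda q^2$ conflicts. Each pair is a half of at most $\lambda q$ conflicts.*

*(C2) Any two vertices lie together in at most $q^{2-\beta}$ conflicts, and any three in at most $q^{1-\beta}$.*

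*(C3) Each vertex lies in at most $q^{3-\beta}$ triangles and at most $q^{4-\beta}$ long conflicts.*

*Then the system has an admissible coloring with at most $4300q$ colors.*

For bounded $\lambda$, the local lemma would give $O(q)$ colors at once. The content of the theorem is that $\lambda$ may grow like $\log q$.

*Proof of Theorem 2.1.* Since $\Delta^2+1$ colors always suffice, we may assume that $\Delta$ is large. Put $j=3$ for star coloring and $j=4$ for acyclic coloring, and set

$$q=\left\lceil\left(\frac{4\Delta^j}{\varepsilon\ln\Delta}\right)^{1/(j-1)}\right\rceil,\qquad \gamma=\frac{2\Delta^2}{q}.$$

Then $\lambda q^{j-1}\ge4\Delta^j$.

Ban the edges of $G$ and the pairs with more than $\gamma$ common neighbors. Two disjoint pairs, neither banned, form a conflict if at least $j$ edges join them. When $j=4$, every path on six vertices also gives a long conflict, whose halves are its alternating triples.

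For $j=3$ an admissible coloring is a star coloring. For $j=4$ it is acyclic, because a two-colored cycle either has length four or contains a path on six vertices. It remains to check the hypotheses of Theorem 3.1.

*Condition (C1).* A vertex lies in at most $\Delta+\Delta^2/\gamma\le q$ banned pairs. If $j=3$, a vertex lies in at most $2\Delta^3$ conflicts, and a pair is a half of at most $2\gamma\Delta=4\Delta^3/q$. If $j=4$, the corresponding bounds are $\Delta^2\gamma/2=\Delta^4/q$ and $\gamma^2/2=2\Delta^4/q^2$. All of these satisfy (C1).

*Condition (C2).* The vertices of a conflict induce a connected subgraph. Two given vertices therefore lie in $O(\Delta^2)$ conflicts, and three lie in $O(\Delta)$. This suffices since $\Delta\le q^{3/4+o(1)}$.

*Condition (C3), $j=3$.* Consider triangles $\{e,f,g\}$ with a given vertex $v\in e$. Some vertex of $g$ is adjacent to both vertices of $e$, and some vertex of $g$ is adjacent to both vertices of $f$. If these two vertices are different, there are $O(\Delta^3\gamma^2)=\Delta^{4+o(1)}$ possibilities.

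Otherwise one vertex $u\in g$ is adjacent to all vertices of a path spanning $e\cup f$. Choose $u$ among the neighbors of $v$, and then grow the path from $v$. Each of its three new vertices completes a triangle of $G$ on a known edge. The remaining vertex of $g$ has $O(\Delta)$ choices. This gives $O(\Delta^{2+12/5})=O(\Delta^{4.4})$ possibilities. Both counts are below $q^{3-\beta}=\Delta^{4.44-o(1)}$.

*Condition (C3), $j=4$.* Write a triangle as $\{v,v'\},\{y,y'\},\{u,u'\}$, and choose its vertices in the order $y,u,v',y',u'$. The count is at most

$$\Delta\cdot\Delta^{4/5}\cdot\Delta^{4/5}\cdot\gamma^2=\Delta^{295/75+o(1)},$$

whereas $q^{3-\beta}=\Delta^{296/75-o(1)}$. Finally, a vertex lies in $O(\Delta^5)$ long conflicts, and $q^{4-\beta}=\Delta^{5.28-o(1)}$. $\square$

## 4. Probabilistic tools

We use the inequalities of Chernoff, Hoeffding, and Bernstein, and the Lovász local lemma [3]. The symmetric local lemma says that events of probability at most $p$, each mutually independent of all but $d$ of the others, can all be avoided if $3p(d+1)\le1$. We also need the following form.

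**LEMMA 4.1.** *Consider finitely many events, each event $A$ being determined by a nonempty set $S(A)$ of independent variables. Suppose that for every variable $u$,*

$$\sum_{A:\,u\in S(A)}2^{|S(A)|}\Pr(A)\le\tfrac12 .$$

*Then with positive probability none of the events occurs.*

*Proof.* Put $x_A=2^{|S(A)|}\Pr(A)$. The product of $1-x_{A'}$ over the events $A'$ sharing a variable with $A$ is at least $2^{-|S(A)|}$. This is the hypothesis of the general local lemma. $\square$

We shall also use *sequential domination*. Suppose that several indicators are decided at distinct steps of a process, and that the $i$th has conditional probability at most a constant $p_i$ given all earlier steps. Then they are jointly dominated by independent indicators with means $p_i$. A sum of independent indicators with mean $\mu$ is at least $t$ with probability at most $(3\mu/t)^t$.

Now let $\xi_1,\xi_2,\dots$ be finitely many independent variables, one for each *step*, and let $\mathcal F_t$ be generated by the first $t$ of them. The random variables below are functions of the $\xi_t$ and take finitely many values.

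**DEFINITION 3.** A random variable $X$ is *driven by* a set $D$ of steps if $\mathbb E[X\mid\mathcal F_t]=\mathbb E[X\mid\mathcal F_{t-1}]$ for every $t\notin D$.

Such a variable may depend on all the $\xi_t$. The definition only restricts when its conditional expectation can change. A linear combination of driven variables is driven by the union of their sets of steps.

**LEMMA 4.2.**

*(a) For each $t\in D$, let $L_t$ be $\mathcal F_t$-measurable with $\mathbb E[L_t\mid\mathcal F_{t-1}]=1$. Then $\prod_{t\in D}L_t$ has mean one and is driven by $D$.*

*(b) If $X,X'$ are driven by disjoint sets $D,D'$, then $XX'$ is driven by $D\cup D'$ and $\mathbb E[XX']=\mathbb EX\,\mathbb EX'$. Indicators driven by pairwise disjoint sets are mutually independent.*

*(c) If $\Xi$ is driven by $D$ and $\mathbb E\Xi>0$, there is an $X$ driven by $D$ with*

$$\mathbb EX=\mathbb E\Xi,\qquad 0\le X\le\max(\Xi,0).$$

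*Moreover, $X$ depends only on those $\xi_t$ on which $\Xi$ depends.*

*Proof.* In (a), the conditional expectations are the partial products.

In (b), at most one of $\mathbb E[X\mid\mathcal F_t]$ and $\mathbb E[X'\mid\mathcal F_t]$ changes at any step. Their product is therefore a martingale with final value $XX'$. Applying this repeatedly to every subfamily of the indicators gives independence.

For (c), let $S_t=\max(\mathbb E[\Xi\mid\mathcal F_t],0)$, which is a submartingale. Put $X_0=S_0$ and

$$X_t=X_{t-1}\,\frac{S_t}{\mathbb E[S_t\mid\mathcal F_{t-1}]}.$$

Inductively $0\le X_t\le S_t$. If the denominator vanishes, then $X_{t-1}=0$ and we set $X_t=0$. The sequence is a martingale that is constant at steps outside $D$. Let $X$ be its final value. Since the $\xi_t$ are independent, the conditional expectations introduce no new variables. $\square$

Part (b) is a discrete relative of Meyer's theorem on point processes without common jumps [15].

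## 5. Coloring a conflict system

We now prove Theorem 3.1. All estimates are for large $q$. Set

$$K=\lfloor q^{1/400}\rfloor,\qquad T=\lceil K^{1/10}\rceil .$$

Let $B$ be the least multiple of $T$ that is at least $200q/K$, and put $\pi=1/B$. Thus $\pi q\le K/200$.

We divide the vertices into $B$ *blocks*, each with its own palette. The blocks are divided in advance into $T$ equal groups, called *phases*. Each vertex also receives a *round* in $\{1,\dots,T\}$. A random process will color the phases in order, using $K$ colors per block. A sparse set of vertices will then be recolored.

### 5.1. How to partition the vertices

A pair is *internal* if it lies in one block. A conflict is *live* if both halves are internal. A live conflict is *regular* if its halves lie in different phases and each half has its two vertices in different rounds. The other live conflicts are *irregular*.

**LEMMA 5.1.** *Blocks and rounds can be assigned so that the following hold.*

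*(S1) The halves of a live conflict lie in different blocks. No triangle consists of three internal pairs. No long conflict has each half contained in a block.*

*(S2) Let $R$ be a block, and let $\kappa_1,\dots,\kappa_\ell$, $\ell\le4$, be live conflicts such that consecutive ones share a vertex outside $R$. Then at most one pair contained in $R$ occurs among their halves.*

*(S3) Each vertex lies in at most $\lambda K^2$ live conflicts, of which at most $\lambda K^2/T$ are irregular. Each pair is a half of at most $\lambda K$ live conflicts. Each vertex has at most $K/4$ banned partners in its block, of which at most $K/T$ share its round.*

Before the proof we note a consequence of (S1) and (S2):

$$\text{the live conflicts at a vertex have their opposite halves in distinct blocks.}\tag{5.1}$$

Indeed, if two opposite halves lie in one block, (S2) for that block makes them equal. Then (S2) for the block of the vertex makes the two conflicts equal.

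*Proof.* Give each vertex an independent uniform label, consisting of a block and a round. We define three kinds of bad event and show that each kind contributes $o(1)$ to the sum in Lemma 4.1.

*Events for (S1).* These involve at most six vertices each. Their total probability at a vertex is at most

$$\lambda q^2\pi^3+q^{3-\beta}\pi^3+q^{4-\beta}\pi^4=o(1).$$

*Events for (S2).* Suppose that the labels of at most twelve *old* vertices are fixed. Sum the conditional probability of being live over all conflicts meeting the old vertices. By (C1) and (C2), the contributions are as follows.

| Old vertices in the conflict | Contribution |
|---|---|
| one | $O(\lambda q^2\pi^2)$ |
| two, forming a half | $O(\lambda q\pi)$ |
| two, in different halves | $O(q^{2-\beta}\pi^2)$ |
| three | $O(q^{1-\beta}\pi)$ |
| four | $O(1)$ |

The total is at most $K^3$. The third and fourth lines together are at most $K^3q^{-\beta}$.

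If (S1) holds and (S2) fails, take a shortest violating sequence. It has length $2\le\ell\le4$, and its end conflicts have distinct halves $f,f'$ in $R$. No other half in the sequence meets $f\cup f'$, and consecutive conflicts share a vertex outside $f\cup f'$. For every sequence of this form, we declare it bad that all its conflicts are live and $f\cup f'$ lies in one block.

Fix a vertex $u$ of such a sequence. After reversing the sequence if necessary, $u$ lies in one of the first $\ell-1$ conflicts. Enumerate these conflicts starting at $u$, so that each meets the vertices already chosen. Their total probability is $O(K^9)$.

The half of $\kappa_\ell$ other than $f'$ contains an old vertex. If $f'\cap f=\emptyset$, both vertices of $f'$ are new, and placing them in the block of $f$ costs an extra factor $\pi$. If $f'$ meets $f$, we are in the third or fourth line of the table. Since $\pi\le q^{-\beta}$, the total probability at $u$ is $O(K^{12}q^{-\beta})=o(1)$.

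*Events for (S3).* Fix $v$, and list the conflicts at $v$ so that those with the same half $\{v,z\}$ are consecutive. Deal the list cyclically into $g=\lceil K^{3/2}\rceil$ groups. Each group has at most $2\lambda q^2/g$ members, of which at most $2\lambda q/g$ have any given half $\{v,z\}$.

Put $m=\lfloor\lambda K^2/g\rfloor$. A *witness* is a set of $m$ conflicts from one group whose opposite halves are disjoint from each other and from all their halves containing $v$. Its bad event is that all of them are live. By (S1) and (5.1), avoiding these events gives the first bound in (S3).

Build an ordered witness one conflict at a time. Separate the cases in which the partner $z$ of $v$ is new or old. The conditional probabilities for the next conflict sum to at most

$$\frac{2\lambda q^2\pi^2}{g}+m\,\frac{2\lambda q\pi}{g}\le\frac m{48}.\tag{5.2}$$

A witness has at most $3m+1$ vertices. The witnesses of one group therefore contribute at most

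$$2^{3m+1}\frac{(m/48)^m}{m!}\le2^{1-m}.\tag{5.3}$$

For irregular conflicts take $m=\lfloor\lambda K^2/(gT)\rfloor$. The first term of (5.2) gains a factor $3/T$, so (5.2) and (5.3) remain valid.

For the remaining three bounds, the witnesses are:

- $m=\lfloor\lambda K\rfloor$ disjoint internal pairs, each in conflict with a given pair;
- $m=\lfloor K/4\rfloor$ banned partners of $v$ in its block;
- $m=\lfloor K/T\rfloor$ banned partners of $v$ in its block and round.

The sums corresponding to (5.2) are at most $\lambda q\pi$, $q\pi$, and $q\pi/T$. Each is at most $m/48$, so (5.3) applies again.

In every case $m\ge K^{1/3}$. A given vertex occurs in the witnesses of only $q^{O(1)}$ of these families. Their total contribution is thus $o(1)$. $\square$

From now on we fix an assignment given by Lemma 5.1.

### 5.2. The coloring process

Call a pair *active* if it is a half of a regular conflict. Its *head* is its vertex in the later round. For an active pair $f$ and a vertex $v$, define

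$$\begin{aligned}
\mathcal E(f)&=\{e:\ \{e,f\}\text{ is a regular conflict and }e\text{ is in an earlier phase than }f\},\\
\mathcal P(v)&=\{z:\ \{z,v\}\text{ is active with head }v\}.
\end{aligned}$$

We abbreviate $\{z,v\}$ to $zv$. By (5.1), the members of $\mathcal E(f)$ lie in distinct blocks.

The process runs through the phases in order. A phase begins with one *coin* step for each of its active pairs. Each of its vertices then has a *turn*. Turns are ordered by round, with ties broken in a fixed way. Every step uses its own independent uniform variable $\xi_t$.

The coin of $f$ decides whether $f$ is permitted to become monochromatic. The turn of $v$ chooses a color $\phi(v)\in\{1,\dots,K\}$ from the palette of its block.

For an active pair $e$ with head $v$, let $D(e)$ consist of the turns of the heads of the pairs in $\mathcal E(e)$, the coin of $e$, and the turns of the vertices in $\mathcal P(v)$. For an active pair $f$, put

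$$D^*(f)=\{\text{coin of }f\}\cup\bigcup_{e\in\mathcal E(f)}\big(D(e)\cup\{\text{turn of the head of }e\}\big).$$

**LEMMA 5.2.**

*(a) If $e,e'\in\mathcal E(f)$, the turn of the head of $e'$ is not in $D(e)$.*

*(b) If $f,f'$ are distinct active pairs in one block, then $D^*(f)\cap D^*(f')=\emptyset$.*

*Proof.* Part (a) is clear when $e'=e$. Otherwise $e'$ and $e$ lie in different blocks, so the only possibility to exclude is that $e'$ shares its head with some $e''\in\mathcal E(e)$. Apply (S2) to the block of $e'$ and the sequence $\{e'',e\},\{e,f\},\{f,e'\}$. It gives $e''=e'$. Then $e,e',f$ form a triangle of internal pairs, contrary to (S1).

For (b), let $R$ be the common block. A common coin would belong to a pair in $\mathcal E(f)\cap\mathcal E(f')$, and the turn of its head would also be common. So suppose that the turn of a vertex $u$ is common. Then $u$ lies in an earlier phase than $R$.

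There are a pair $e\in\mathcal E(f)$ and a live conflict $\kappa$ that contains $u$ and meets $e$. Choose $e'$ and $\kappa'$ in the same way for $f'$. The sequence $\{f,e\},\kappa,\kappa',\{e',f'\}$ violates (S2). $\square$

Next we fix some deterministic parameters. Put $\alpha=72/K$ and $s_f=\alpha|\mathcal E(f)|$. Call $f$ *light* if $s_f\le1/2$ and *heavy* otherwise. Set

$$(m_f,M_f)=\begin{cases}(1-s_f,\ 1),&f\text{ light},\\ (1/2,\ \exp(4s_f)),&f\text{ heavy},\end{cases}\qquad w_f=\ln\frac{M_f}{m_f}.$$

In both cases $m_f\ge1/2$ and $0\le w_f\le6s_f$. Let $\Lambda=1728\lambda$. By (S3) and the choice of $\varepsilon$,

$$w_f\le\Lambda,\qquad\sum_{z\in\mathcal P(v)}w_{zv}\le\frac{\Lambda K}4,\qquad\exp(\Lambda)\le K^{0.01}.\tag{5.4}$$

The process is defined by induction on the phases. It produces three kinds of object.

- Each vertex $v$ gets a distribution $p_v$, known before its turn, from which $\phi(v)$ is drawn. All its entries are at most $\rho=4K^{-0.99}$.
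- Each active pair $f$ gets an indicator $I_f$, of mean $\exp(-w_f)$, driven by $D^*(f)$.
- Each active pair $e$ gets a variable $Z_e\ge0$, of mean one, driven by $D(e)$.

For an active pair $e=yv$ with head $v$, write $h_e=p_v(\phi(y))$. This is the probability that $e$ becomes monochromatic, given everything before the turn of $v$. We shall see that $\alpha Z_e$ is almost always an upper bound for $h_e$.

**The coin of $f$.** We first define two variables $Y_f$ and $\Xi_f$ from the earlier phases.

Suppose that $f$ is light. For $e\in\mathcal E(f)$ let $Q_e=\mathbf 1\{e\text{ is monochromatic}\}/h_e$, with $Q_e=1$ when $h_e=0$. Put

$$Y_f=1,\qquad\Xi_f=1-\alpha\sum_{e\in\mathcal E(f)}Z_eQ_e.\tag{5.5}$$

Suppose that $f$ is heavy. Order $\mathcal E(f)$ by the turns of the heads, and let $\mathcal E'$ be the longest initial segment with $\sum_{e\in\mathcal E'}h_e\le2s_f$. Whether $e\in\mathcal E'$ is known before the turn of the head of $e$. Put

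$$Y_f=\prod_{e\in\mathcal E'}\frac{\mathbf 1\{e\text{ is not monochromatic}\}}{1-h_e},\qquad
\Xi_f=Y_f\Big(1-\frac{\alpha}{2s_f}\sum_{e\in\mathcal E(f)}Z_e\Big).\tag{5.6}$$

In both cases $\Xi_f\le Y_f$. Also $0\le Y_f\le M_f$, because $1/(1-h)\le\exp(2h)$ for $0\le h\le1/2$.

By Lemma 4.2(a), $Y_f$ and each $Q_e$ have mean one and are driven by turns of heads of pairs in $\mathcal E(f)$. By Lemmas 5.2(a) and 4.2(b), it follows that $\mathbb E\Xi_f=m_f$ and that $\Xi_f$ is driven by $D^*(f)$. Lemma 4.2(c) gives a variable $X_f$, determined by the earlier phases and driven by $D^*(f)$, such that

$$\mathbb EX_f=m_f,\qquad0\le X_f\le\max(\Xi_f,0)\le Y_f\le M_f.\tag{5.7}$$

The coin sets $I_f=1$ with conditional probability $X_f/M_f$, and $I_f=0$ otherwise. Thus $I_f$ is driven by $D^*(f)$ and has mean $\exp(-w_f)$. Write $H_f=I_f\exp(w_f)$, so that $\mathbb EH_f=1$.

**The turn of $v$.** The *load* of a color $c$ is the sum of $w_{zv}$ over the $z\in\mathcal P(v)$ with $\phi(z)=c$. Call $c$ *eligible* if its load is at most $\Lambda$ and it is not the color of a banned partner of $v$ from an earlier round of the same block. By (S3) and (5.4), at least $K/2$ colors are eligible. Define

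$$a_v(c)=\mathbf 1\{c\text{ is eligible}\}\prod_{z\in\mathcal P(v):\ \phi(z)=c}H_{zv}.$$

Then $0\le a_v(c)\le K^{0.01}$. If $\sum_ca_v(c)\ge K/4$, let $p_v$ be proportional to $a_v$. Otherwise let $p_v$ be uniform. In either case its entries are at most $\rho$. Draw $\phi(v)$ from $p_v$.

**The variable $Z_e$.** Let $e=yv$ have head $v$. Let $\mathcal P^-$ and $\mathcal P^+$ consist of the vertices of $\mathcal P(v)$ whose turns come before and after that of $y$, respectively. Put

$$b_e(c)=\prod_{z\in\mathcal P^-:\ \phi(z)=c}H_{zv}$$

if the sum of $w_{zv}$ over these $z$ is at most $\Lambda$, and put $b_e(c)=0$ otherwise. Define $Z_e=Z_e^{(1)}Z_e^{(2)}Z_e^{(3)}$, where

$$Z_e^{(1)}=Y_e\cdot\frac{I_e}{X_e/M_e},\qquad
Z_e^{(2)}=\frac{1+b_e(\phi(y))}{1+\sum_cp_y(c)b_e(c)},$$

$$Z_e^{(3)}=\prod_{z\in\mathcal P^+}\frac{1+\mathbf 1\{\phi(z)=\phi(y)\}(H_{zv}-1)}{1+p_z(\phi(y))(H_{zv}-1)}.$$

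The fraction in $Z_e^{(1)}$ is read as $1$ when $X_e=0$.

All the $H_{zv}$ are known before the turns of this phase. Hence each displayed fraction has conditional mean one at its own step: the coin of $e$, the turn of $y$, or the turn of $z$. The same is true of the factors of $Y_e$. By Lemma 4.2(a), $Z_e$ has mean one and is driven by $D(e)$. This completes the induction.

### 5.3. Analysis of the process

Call a vertex $v$ *good* if

$$\sum_ca_v(c)\ge K/4\tag{5.8}$$

and if, for every $y\in\mathcal P(v)$, with $e=yv$,

$$\sum_cp_y(c)b_e(c)\le2,\qquad\sum_{z\in\mathcal P^+}p_z(\phi(y))(H_{zv}-1)\le1.\tag{5.9}$$

**LEMMA 5.3.** *Each vertex is good with probability at least $1-\exp(-K^{0.9})$.*

*Proof.* Let $R$ be the block of $v$. By Lemmas 5.2(b) and 4.2(b), the indicators $I_f$ of the active pairs in $R$ are mutually independent. They are also independent of the variables $\xi_t$ used in the turns of $R$.

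The colors and distributions in the rounds of $R$ before that of $v$ are functions of two things: the turn variables of those rounds, and the indicators of pairs contained in those rounds. Condition on both. The variables $H_{zv}$, $z\in\mathcal P(v)$, remain independent, each with mean one.

Different colors involve disjoint sets of these variables. So the $a_v(c)$ are independent, they lie in $[0,K^{0.01}]$, and at least $K/2$ of them have mean one. By Hoeffding's inequality, (5.8) fails with probability at most $\exp(-K^{0.98}/8)$.

The first sum in (5.9) also has independent terms, and its mean is at most one. The squares of the ranges of its terms sum to at most $\rho K^{0.02}$. It therefore exceeds two with probability at most $\exp(-K^{0.97}/2)$.

The second sum has independent terms of mean zero and absolute value at most $\rho K^{0.01}$. By (5.4), its variance is at most

$$\rho^2\sum_{z\in\mathcal P(v)}\big(\exp(w_{zv})-1\big)\le\rho^2K^{0.01}\,\frac{\Lambda K}{4}=4\Lambda K^{-0.97}.$$

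By Bernstein's inequality, it exceeds one with probability at most $\exp(-K^{0.96})$. A union bound over the at most $\lambda K^2$ choices of $y$ finishes the proof. $\square$

**LEMMA 5.4.** *Suppose that all vertices are good. Then no regular conflict has both halves monochromatic, and no banned pair with vertices in different rounds is monochromatic.*

*Proof.* By (5.8), every vertex receives an eligible color. This proves the assertion about banned pairs.

Let $e=yv$ be active with head $v$, and put $c=\phi(y)$. Then

$$h_e\le\frac4K\,a_v(c)\le\frac4K\,H_e\,b_e(c)\prod_{z\in\mathcal P^+:\ \phi(z)=c}H_{zv}.$$

We have $H_e\le2Z_e^{(1)}$, since $X_e\le Y_e$ and $m_e\ge1/2$. The first inequality of (5.9) gives $b_e(c)\le3Z_e^{(2)}$. The second bounds the product of the denominators in $Z_e^{(3)}$ by $\exp(1)<3$, so the displayed product is at most $3Z_e^{(3)}$. Consequently

$$h_e\le\alpha Z_e.\tag{5.10}$$

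Now suppose that the later half $f$ of a regular conflict is monochromatic. The color of its head had positive weight, so $I_f=1$. Hence $X_f>0$, and $\Xi_f>0$ by (5.7).

If $f$ is light, a monochromatic $e\in\mathcal E(f)$ would have $\alpha Z_eQ_e\ge1$ by (5.10). This contradicts $\Xi_f>0$ in (5.5).

If $f$ is heavy, (5.6) gives $Y_f>0$ and $\alpha\sum_eZ_e<2s_f$. By (5.10), $\mathcal E'$ is all of $\mathcal E(f)$. Since $Y_f>0$, no member of $\mathcal E(f)$ is monochromatic. $\square$

### 5.4. Removing the remaining violations

It remains to deal with irregular conflicts and with banned pairs inside one round. Just before the turn of $z$, let $\Phi(z)$ be the set of colors that would complete a violation of either kind with vertices already colored. Put

$$U=\{z:\ \phi(z)\in\Phi(z)\text{ and }|\Phi(z)|\le K^{0.95}\}.$$

These definitions do not affect the process. Given the steps before its turn, a vertex enters $U$ with probability at most $\sigma=\rho K^{0.95}=4K^{-0.04}$.

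**LEMMA 5.5.** *There is an outcome of the process in which every vertex $v$ is good and satisfies the following.*

*(R1) $|\Phi(v)|\le K^{0.95}$.*

*(R2) There are at most $K$ vertices $z\in U$ for which $vz$ is a half of a live conflict whose other half is monochromatic.*

*(R3) At most $K^2$ live conflicts at $v$ have their opposite half contained in $U$.*

*Proof.* Fix $v$. An internal pair becomes monochromatic at the later of its two turns, with conditional probability at most $\rho$. By (S1) and (5.1), the opposite halves of the live conflicts at $v$ are disjoint from each other and from the block of $v$. Sequential domination therefore applies to each count below.

The size of $\Phi(v)$ is at most $K/T$ plus the number of irregular conflicts at $v$ with a monochromatic opposite half. That number is dominated by a binomial variable of mean at most $\rho\lambda K^2/T\le4\lambda K^{0.91}$.

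The count in (R2) is an increasing function of the indicators of the events $z\in U$ and of the events that opposite halves are monochromatic. Replace these by independent indicators. The count becomes a sum of independent indicators, one for each $z$, with mean at most $\sigma\rho\lambda K^2=16\lambda K^{0.97}$.

For (R3), select one vertex from each opposite half. The count is dominated by a binomial variable of mean at most $\sigma\lambda K^2$.

Let $A_v$ be the event that $v$ is not good or violates one of (R1)–(R3). These estimates and Lemma 5.3 give $\Pr(A_v)\le\exp(-K^{0.8})$.

To bound the dependencies, join two vertices if they share a live conflict or form an internal banned pair. This graph has maximum degree at most $K^3$. Attach the variable of each turn to its vertex, and the variable of each coin to the head of its pair.

The process has $T(T+1)$ stages, since each phase has one stage of coins and $T$ rounds. Apart from its own variable, a turn uses only quantities computed at earlier stages within bounded distance. The same is true of $\Xi_f$. By Lemma 4.2(c), passing from $\Xi_f$ to $X_f$ introduces no new variables. By induction on the stages, $A_v$ is determined by the variables within distance $O(T^2)$ of $v$.

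Thus $A_v$ is mutually independent of all but

$$K^{O(T^2)}=\exp\big(O(K^{0.2}\ln K)\big)$$

of the other events. The symmetric local lemma applies. $\square$

*Proof of Theorem 3.1.* Fix an outcome given by Lemma 5.5. By (R1), the last vertex of every violated irregular conflict lies in $U$. So does the later vertex of every monochromatic banned pair within one round. Together with Lemma 5.4, this shows that no violated conflict or banned pair is disjoint from $U$.

Give each block $20K$ new colors. Recolor every vertex of $U$ independently and uniformly from the new colors of its block. A pair that is now monochromatic is internal, and it is either contained in $U$ or disjoint from $U$. It is therefore enough to avoid the following events.

1. An internal banned pair in $U$ is monochromatic.
2. A pair in $U$ is monochromatic, and it is a half of a live conflict whose other half was monochromatic under $\phi$.
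3. A live conflict contained in $U$ has both halves monochromatic.

By (S3), (R2), and (R3), the sum in Lemma 4.1 is at most

$$\Big(\frac K4+K\Big)\frac{2^2}{20K}+K^2\,\frac{2^4}{(20K)^2}<\frac12 .$$

So all these events can be avoided. No long conflict is violated, by (S1), because different blocks have disjoint palettes. The resulting coloring is admissible, and the number of colors is at most

$$21KB\le21(200q+KT)\le4300q.\qquad\square$$

## 6. Concluding remarks

Theorem 2.2 gives the worst-case sizes of the three quantities that [7] places in order. Using both modes of AD lowers the exponent of $\Delta$ from $2$ to $3/2$, and substitution lowers it to $4/3$. In both two-sided cases there is also a logarithmic saving, and random sparsity patterns are extremal up to a constant factor. The constants in our proof are very large, and we do not propose the construction as a replacement for practical heuristics.

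Star and acyclic colorings also describe direct and substitution methods for Hessian matrices [4, 6], in the same way that ordinary coloring describes one-sided Jacobian partitions [5]. Theorem 2.1 applies to any Hessian pattern whose adjacency graph satisfies its triangle condition. We have not removed that condition, so the questions of [2] and [10] for unrestricted graphs are not settled here. The condition is used only to obtain Lemma 5.2(a). Without it, protecting one pair from all its conflicts can make those conflicts more likely, and the identity $\mathbb E[Y_fZ_e]=1$ can fail.

Two further questions are suggested by AD. One is to find the sharp bound when rows and columns have very different numbers of nonzeros. The other is to determine the full trade-off between forward and reverse products, which would give the worst case of the weighted problem in [7, section 7].

## REFERENCES

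[1] N. ALON, M. KRIVELEVICH, AND B. SUDAKOV, *Coloring graphs with sparse neighborhoods*, J. Combin. Theory Ser. B, 77 (1999), pp. 73–82.

[2] N. ALON, C. MCDIARMID, AND B. REED, *Acyclic coloring of graphs*, Random Structures Algorithms, 2 (1991), pp. 277–288.

[3] N. ALON AND J. H. SPENCER, *The Probabilistic Method*, 4th ed., Wiley, Hoboken, NJ, 2016.

[4] T. F. COLEMAN AND J.-Y. CAI, *The cyclic coloring problem and estimation of sparse Hessian matrices*, SIAM J. Alg. Discrete Methods, 7 (1986), pp. 221–235.

[5] T. F. COLEMAN AND J. J. MORÉ, *Estimation of sparse Jacobian matrices and graph coloring problems*, SIAM J. Numer. Anal., 20 (1983), pp. 187–209.

[6] T. F. COLEMAN AND J. J. MORÉ, *Estimation of sparse Hessian matrices and graph coloring problems*, Math. Programming, 28 (1984), pp. 243–270.

[7] T. F. COLEMAN AND A. VERMA, *The efficient computation of sparse Jacobian matrices using automatic differentiation*, SIAM J. Sci. Comput., 19 (1998), pp. 1210–1233.

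[8] M. DELCOURT AND L. POSTLE, *Finding an almost perfect matching in a hypergraph avoiding forbidden submatchings*, arXiv:2204.08981, 2022.

[9] L. ESPERET AND A. PARREAU, *Acyclic edge-coloring using entropy compression*, European J. Combin., 34 (2013), pp. 1019–1027.

[10] G. FERTIN, A. RASPAUD, AND B. REED, *Star coloring of graphs*, J. Graph Theory, 47 (2004), pp. 163–182.

[11] A. FRIEZE AND D. MUBAYI, *Coloring simple hypergraphs*, J. Combin. Theory Ser. B, 103 (2013), pp. 767–794.

[12] D. GONÇALVES, M. MONTASSIER, AND A. PINLOU, *Acyclic coloring of graphs and entropy compression method*, Discrete Math., 343 (2020), 111772.

[13] A. K. M. S. HOSSAIN AND T. STEIHAUG, *Computing a sparse Jacobian matrix by rows and columns*, Optim. Methods Softw., 10 (1998), pp. 33–48.

[14] A. JOHANSSON, *Asymptotic Choice Number for Triangle Free Graphs*, technical report, DIMACS, 1996.

[15] P.-A. MEYER, *Démonstration simplifiée d'un théorème de Knight*, in Séminaire de Probabilités V, Lecture Notes in Math. 191, Springer, Berlin, 1971, pp. 191–195.

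[16] A. MONTOISON, G. DALLE, AND A. GEBREMEDHIN, *Revisiting sparse matrix coloring and bicoloring*, arXiv:2505.07308, 2025.

[17] C. MUSCO AND I. RAMESH, *Nearly instance optimal sparse matrix approximation from matrix-vector products*, arXiv:2606.12179, 2026.
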